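# Constructing Quadratic-Size Teaching Sets in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine teaching asks how few labeled examples a teacher needs in order to convey a target hypothesis to a learner. For finite classes of VC dimension $d$, the worst-case answer in the recursive, preference-based and no-clash models is now known to be $\Theta(d^2)$. The known construction searches exhaustively over sets of $\Theta(d)$ examples, and its greedy variants that search over smaller sets provably fail. We show that the optimal order can be attained efficiently. Given $N$ hypotheses over $n$ instances, a deterministic algorithm finds a hypothesis together with a teaching set of size at most $36d^2+10d+1$. It runs in time $O(Nn)$, with a constant independent of $d$, and it does not need to know $d$. A preference function and teaching sets of this size for all hypotheses can be built in time $O(Nn+dN^2\log N)$. For classes accessed through an oracle, a randomized variant finds one such teaching set with $2^{O(\sqrt{\log N})}$ queries. Finally, we show that the preference function needs only $2^{O(\sqrt{\log N})}$ distinct values, and polylogarithmically many when $d$ is fixed.

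## 1 Introduction

In machine teaching, a teacher who knows the target hypothesis chooses the examples from which a learner is to identify it. The classical teaching dimension (Goldman and Kearns, 1995) requires these examples to exclude every other hypothesis. It can be arbitrarily large for classes of VC dimension one. Cooperative models avoid this by letting the learner prefer some hypotheses to others. They include recursive teaching (Zilles et al., 2011), preference-based teaching (Gao et al., 2017) and no-clash teaching (Kirkpatrick et al., 2019). All three meet the criterion of Goldman and Mathias (1996): additional correctly labeled examples cannot mislead the learner.

Simon and Zilles (2015) asked how the cost of cooperative teaching depends on the VC dimension $d$. For a class of $N$ hypotheses, Moran et al. (2015) proved an upper bound of $O(d2^d\log\log N)$. Chen et al. (2016) removed the dependence on $N$, and Hu et al. (2017) reduced the bound to $O(d^2)$, with a leading constant of about $39.4$. Matching quadratic lower bounds were recently obtained for recursive and no-clash teaching (arXiv:2612.20212; arXiv:2612.21318).

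These results leave open whether teaching sets of the optimal order can be found efficiently. The construction of Hu et al. is greedy. It repeatedly selects a batch of up to $\Theta(d)$ examples that leaves the smallest nonempty version space. Over $n$ instances, this takes time $Nn^{O(d)}$. Compton et al. (2025) showed that the batches cannot simply be made smaller. With batches of one example, the greedy method can use $\Omega(\log N)$ examples. With batches of up to $cd$ examples, for a small constant $c$, it can still use $\Omega(\log\log N)$.

General approximation algorithms do not close this gap. A teaching set is a hitting set for a set system of VC dimension at most $d$. Combining the bound of Hu et al. with hitting-set rounding (Brönnimann and Goodrich, 1995; Even et al., 2005) therefore gives size $O(d^3\log 2d)$ in randomized polynomial time. A separate line of work concerns exact optimization, which is NP-hard for no-clash teaching (Kirkpatrick et al., 2019). Our aim is to meet the optimal worst-case bound in terms of $d$. We must do so without computing $d$, which is itself a LOGNP-complete problem (Papadimitriou and Yannakakis, 1996).

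| Construction | Size | Time for one teaching set |
|---|---|---|
| Halving | $\log N$ | $O(Nn)$ |
| Moran et al. (2015) | $O(d2^d\log\log N)$ | polynomial |
| Hu et al. (2017) | $O(d^2)$ | $Nn^{O(d)}$ |
| Hu et al. (2017) with hitting-set rounding | $O(d^3\log 2d)$ | polynomial, randomized |
| **Theorem 1** | $36d^2+10d+1$ | $O(Nn)$, deterministic |

*Table 1: Finding a hypothesis with a small teaching set.*

### 1.1 Overview of Main Results

Let $K(d)=36d^2+10d+1$. Our results are as follows.

- We find a hypothesis and a teaching set of size at most $K(d)$ in time linear in the input (Section 3.1).
- We construct, in polynomial time, a preference function under which every hypothesis is taught with at most $K(d)$ examples. The resulting teaching map is non-clashing (Section 3.2).
- We extend the first result to classes that are too large to list. If hypotheses have $s$-bit descriptions, then $2^{O(\sqrt s)}$ oracle queries suffice in expectation. For fixed $d$, polynomially many suffice (Section 4).
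- We show that the bound $K(d)$ is attained by a preference function with few distinct values. Equivalently, removing all easily taught hypotheses at once exhausts the class in few rounds (Section 5).

The combinatorial step that we use is a strengthening of the exchange argument of Hu et al. (2017), which builds on Chen et al. (2016). They use it to show that a smallest version space has few label patterns on every small set of instances. We neither compute a smallest version space nor check this property. We recurse as if it held, and a failed recursive call returns a set of instances that violates it. That set either yields many possible exchanges or extends to a violation one level higher. Having many exchanges to choose from makes the version spaces shrink fast enough to pay for all the restarts.

## 2 The Teaching Model

**The teaching domain.** Let $\mathcal X$ be a set of $n$ instances and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a class of $N\ge2$ distinct hypotheses. An *example* is a pair $(x,b)\in\mathcal X\times\{0,1\}$, and a *sample* is a set of examples. For $V\subseteq\mathcal H$ and a sample $S$, the version space is
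$$V(S)=\{h\in V: h(x)=b\text{ for all }(x,b)\in S\}.$$
A *pattern* on $Z\subseteq\mathcal X$ is a sample that gives one label to each instance of $Z$ and contains nothing else. We write $V|_Z$ for the set of patterns $p$ on $Z$ with $V(p)\ne\emptyset$.

Throughout, $d$ is the VC dimension of $\mathcal H$, the largest size of a set $Z$ with $|\mathcal H|_Z|=2^{|Z|}$. Logarithms are to base two, so $1\le d\le\log N$. We use the lemma of Sauer (1972) and Shelah (1972): for every $Z$ of size $m$,
$$\big|\mathcal H|_Z\big|\le\sum_{i=0}^d\binom mi. \tag{2.1}$$

**Teaching sets and preferences.** A sample $S$ is a *teaching set for $h$ in $V$* if $V(S)=\{h\}$. We call $S$ a *teaching set in $V$* if this holds for some $h$.

**Definition 1 (Teaching plan; cf. Zilles et al., 2011; Gao et al., 2017).** A *teaching plan of order $K$* consists of a preference function $\sigma:\mathcal H\to\mathbb R$ and samples $T(h)$ of size at most $K$, such that each $T(h)$ is a teaching set for $h$ in $\{h'\in\mathcal H:\sigma(h')\le\sigma(h)\}$.

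The least possible order is the recursive teaching dimension of $\mathcal H$. The learner outputs a consistent hypothesis of least $\sigma$-value. It therefore returns $h$ on every sample that contains $T(h)$ and is consistent with $h$. The map $T$ is also *non-clashing*: no two distinct hypotheses are each consistent with the other's teaching set.

**Model of computation.** Except in Section 4, the class is given as an $N\times n$ binary matrix with distinct rows. Time is measured on a random access machine with words of logarithmic length. All hidden constants are absolute.

## 3 Teaching Explicitly Given Classes

We first construct one teaching set and then use the construction to build a complete plan.

### 3.1 Complexity Results: One Teaching Set

**Theorem 1.** *There is a deterministic algorithm that, given $\mathcal H$, outputs a hypothesis $h$ and a teaching set for $h$ in $\mathcal H$ of size at most $K(d)$, in time $O(Nn)$.*

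The proof uses two definitions and four lemmas. Fix $\lambda=1.76$. For each level $\ell\ge1$, define a budget $k_\ell$ and a threshold $t_\ell$ by
$$k_1=1,\qquad k_\ell=\Big\lceil\frac{9(\ell-1)}2\Big\rceil\ \ (\ell\ge2),\qquad t_\ell=2+\Big\lfloor\frac{\lambda^{\ell-1}}{50}\Big\rfloor .$$
Put $K_0=0$ and $K_\ell=k_1+\dots+k_\ell$. Then
$$K_{4d+1}=1+\sum_{j=1}^{4d}\Big\lceil\frac{9j}2\Big\rceil=1+9d(4d+1)+d=K(d).$$
We also have
$$t_\ell\ge2^{\ell/10}. \tag{3.1}$$
For $\ell\le10$ this follows from $t_\ell\ge2$. For $\ell\ge10$ it follows from $t_\ell\ge\lambda^{\ell-1}/50$, since $\lambda^9/50>2$ and $\lambda>2^{1/10}$.

**Definition 2 (Rich set).** A set $Z$ of $\ell\ge1$ instances is *rich for $V$* if $\big|V|_Z\big|\ge1+\lambda^{\ell-1}$.

In particular, $\{x\}$ is rich for $V$ exactly when two members of $V$ disagree on $x$.

**Lemma 2.** *No set of $4d+2$ instances is rich for any $V\subseteq\mathcal H$.*

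*Proof.* With $m=4d+2$, inequality (2.1) bounds the number of patterns by
$$\sum_{i\le d}\binom mi\le3^d\sum_{i=0}^m\binom mi3^{-i}=3^d\Big(\frac43\Big)^m=\frac{16}9\Big(\frac{256}{27}\Big)^d .$$
For $d=1$ this is less than $16.86$, while $\lambda^5>16.88$. Since $256/27<\lambda^4$, it is less than $\lambda^{4d+1}$ for every $d\ge1$. ∎

**Definition 3 (Exchange).** Fix a class $V$, a sample $Y$ and a pattern $p$ on $\ell$ instances. We say that $p$ *retains* an example $e\in Y$ if some hypothesis in $V(p)$ is inconsistent with $e$. The *exchange* of $p$ into $Y$ is
$$Y\oplus p=p\cup\{e\in Y: p\text{ retains }e\}.$$
The pattern $p$ is *cheap* if $|Y\oplus p|\le k_\ell$.

In words, we add $p$ to $Y$ and drop the examples that $p$ implies within $V$. Dropping them does not change the version space, so
$$V(Y\oplus p)=V(Y\cup p). \tag{3.2}$$

**Lemma 3.** *Let $|Y|\le k_\ell$, let $R\subseteq V(Y)$, and let $Z$ be a set of $\ell$ instances that is rich for $R$. Suppose that fewer than $t_\ell$ patterns in $R|_Z$ are cheap, with respect to $V$ and $Y$. Then $Y\neq\emptyset$. Moreover, if $(w,b)\in Y$ is retained by the largest number of patterns in $R|_Z$, then $w\notin Z$ and $Z\cup\{w\}$ is rich for $V$.*

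*Proof.* Let $a=\lambda^{\ell-1}$. There are at least $1+a$ patterns in $R|_Z$, and at most $t_\ell-1\le1+a/50$ of them are cheap. Hence at least $49a/50$ are not cheap.

A pattern that is not cheap retains at least $k_\ell-\ell+1\ge\frac79k_\ell$ examples of $Y$. In particular, $Y\ne\emptyset$. Since $|Y|\le k_\ell$, averaging shows that $(w,b)$ is retained by at least
$$\frac79\cdot\frac{49}{50}\,a>0.76\,a$$
patterns.

If $w$ were in $Z$, every pattern in $R|_Z$ would contain $(w,b)$, because $R\subseteq V(Y)$. No such pattern could retain $(w,b)$. Thus $w\notin Z$.

For every $p\in R|_Z$, the pattern $p\cup\{(w,b)\}$ is realized in $R\subseteq V$. If $p$ retains $(w,b)$, then $p\cup\{(w,1-b)\}$ is also realized in $V$. All these patterns are distinct, and their number is at least $1+a+0.76a=1+\lambda^\ell$. ∎

Algorithm 1 applies this dichotomy recursively. Each call returns either a teaching set or a rich set.

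---

**Algorithm 1.** $\textsf{Search}(V,\ell)$, for a nonempty class $V\subseteq\mathcal H$ and a level $\ell\ge0$.

1. If $\ell=0$ and $|V|=1$, return the teaching set $\emptyset$.
2. If $\ell=0$ and $|V|>1$, return the rich set $\{x\}$, where $x$ is any instance on which two members of $V$ disagree.
3. Set $Y\leftarrow\emptyset$.
4. Set $U\leftarrow V(Y)$ and call $\textsf{Search}(U,\ell-1)$.
5. If the call returns a teaching set $S$, return the teaching set $Y\cup S$.
6. Otherwise it returns a rich set $Z$. If at least $t_\ell$ patterns in $U|_Z$ are cheap with respect to $V$ and $Y$, select one such pattern $p$, set $Y\leftarrow Y\oplus p$, and go to Line 4.
7. Otherwise return the rich set $Z\cup\{w\}$, where $(w,b)\in Y$ is retained by the most patterns in $U|_Z$.

---

We consider two selection rules for Line 6. The *deterministic rule* takes a cheap pattern that minimizes $|U(p)|$. The *random rule*, used in Section 4, takes a uniformly random cheap pattern.

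**Lemma 4.** *Under either rule, $\textsf{Search}(V,\ell)$ terminates. It returns a teaching set in $V$ of size at most $K_\ell$, or a set of $\ell+1$ instances that is rich for $V$.*

*If $\ell\ge4d+1$, it returns a teaching set of size at most $K(d)$. In that case each call above level $4d+1$ makes a single recursive call, with argument $V$, and returns its result.*

*Proof.* We use induction on $\ell$. The case $\ell=0$ is immediate.

For $\ell\ge1$, the bound $|Y|\le k_\ell$ holds throughout, since only cheap patterns are selected. By (3.2), an exchange replaces $U$ by $U(p)$. This set is nonempty. It is a proper subset of $U$, because $U|_Z$ contains at least two patterns. So the loop terminates.

In Line 5, the set $V(Y\cup S)=U(S)$ is a singleton, and $|Y\cup S|\le k_\ell+K_{\ell-1}=K_\ell$. Line 7 is correct by Lemma 3 with $R=U$.

By Lemma 2, a call at level $4d+1$ cannot return a rich set. It therefore returns a teaching set of size at most $K_{4d+1}=K(d)$. A call at any higher level receives this teaching set in its first iteration, while $Y=\emptyset$. ∎

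Every exchange discards the work done at the lower levels, so we must bound the size of the recursion. For $0<\alpha\le1$, define
$$\Gamma_\ell(\alpha)=\prod_{j=1}^{\ell}\frac1{1-t_j^{-\alpha}},\qquad B=\inf_{0<\alpha\le1}N^\alpha\,\Gamma_{4d+1}(\alpha),$$
where $\Gamma_0(\alpha)=1$.

**Lemma 5.**

*(i) For all $\ell$ and $\alpha$, we have $\Gamma_\ell(\alpha)\le e^{24/\alpha}$. Moreover,*
$$B\le\min\big\{2^{36\sqrt{\log N}},\ 2(2\log N)^{4d+1}\big\}.$$

*(ii) Consider a run of $\textsf{Search}(\mathcal H,L)$, for any $L$, and fix a level $i\le L$. The number of calls at level $i$ is at most $B$. The sizes of their class arguments sum to at most $e^{24}N$. These bounds always hold under the deterministic rule, and they hold in expectation under the random rule.*

*Proof.* (i) Put $q=2^{-\alpha/10}$. By (3.1),
$$\ln\Gamma_\ell(\alpha)\le\sum_{j\ge1}\sum_{r\ge1}\frac{q^{jr}}r=\sum_{r\ge1}\frac1{r(q^{-r}-1)}\le\sum_{r\ge1}\frac1{r^2\ln(1/q)}=\frac{10\pi^2}{6\alpha\ln2}<\frac{24}\alpha .$$
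Taking $\alpha=1/\sqrt{\log N}$ gives $B\le(2e^{24})^{\sqrt{\log N}}\le2^{36\sqrt{\log N}}$.

For the other bound, note that $1-t_j^{-\alpha}\ge1-2^{-\alpha}\ge\alpha/2$. Taking $\alpha=1/\log N$ gives $B\le2(2\log N)^{4d+1}$.

(ii) Consider a call $\textsf{Search}(V,\ell)$ with $\ell\ge1$. Let $U_0=V,U_1,U_2,\dots$ be the arguments of its recursive calls, with $U_j=\emptyset$ once the loop has ended.

When an exchange takes place, at least $t_\ell$ patterns are cheap, and their version spaces are disjoint subsets of $U_j$. Their average size is thus at most $|U_j|/t_\ell$. Under either rule, concavity of $u\mapsto u^\alpha$ gives
$$\mathbb E\big[\,|U_{j+1}|^\alpha\ \big|\ \text{the run up to this selection}\,\big]\le t_\ell^{-\alpha}|U_j|^\alpha .$$
Summing the geometric series, and conditioning on the run up to the start of the call, we get
$$\mathbb E\sum_{j\ge0}|U_j|^\alpha\le\frac{|V|^\alpha}{1-t_\ell^{-\alpha}}. \tag{3.3}$$

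Let $W_i$ be the sum of $|V|^\alpha$ over all calls $\textsf{Search}(V,i)$ in the run, and let $m=\min\{L,4d+1\}$. By Lemma 4, $W_i=N^\alpha$ for $m\le i\le L$. Applying (3.3) at levels $m,m-1,\dots,i+1$ shows that
$$\mathbb E\,W_i\le N^\alpha\,\Gamma_{4d+1}(\alpha)$$
for every $i$. Each call contributes at least one to $W_i$, which proves the first bound. The second follows by taking $\alpha=1$. ∎

We can now prove the theorem.

*Proof of Theorem 1.* There are three steps: (i) bounding the cost of one call, (ii) summing over the recursion, and (iii) treating classes with very few instances.

*Step (i).* We use the deterministic rule and represent subclasses by lists of row indices. A call at level zero compares two rows, which takes time $O(n)$.

Consider one iteration of a call $\textsf{Search}(V,\ell)$ with $1\le\ell\le4d+1$. For each $h\in V$, read its $O(\ell)$ labels on $Z$ and on the instances of $Y$. Insert its pattern on $Z$ into a binary trie. At the leaf of each pattern $p$, keep two records:

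- the number of hypotheses reaching the leaf that are consistent with $Y$;
- for each $e\in Y$, a flag showing whether some hypothesis reaching the leaf violates $e$.

The counter equals $|U(p)|$, and the flags mark the examples that $p$ retains. This is all that Lines 6 and 7 need. One more pass over $V$ produces the next list $U$. An iteration therefore costs $O(\ell|V|)$, apart from its recursive call.

Each exchange divides $|U|$ by at least $t_\ell$. By (3.1), there are at most $1+10(\log N)/\ell$ iterations. Since $\ell=O(\log N)$, the call costs $O(|V|\log N)$, apart from its recursive calls.

*Step (ii).* Run $\textsf{Search}(\mathcal H,L)$ with $L=4\lfloor\log N\rfloor+1$, which is at least $4d+1$. By Lemma 4, the result is a teaching set of size at most $K(d)$. The hypothesis it teaches is the one reached in Line 1.

Calls above level $4d+1$ take constant time each. By Step (i) and Lemma 5(ii), each of the levels $1,\dots,4d+1$ costs $O(N\log N)$ in total. The same lemma shows that there are $O(\min\{N,B\})$ calls at level zero. The running time is thus
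$$O\big(dN\log N+n\min\{N,B\}\big). \tag{3.4}$$
If $n\ge\log^2N$, this is $O(Nn)$, because $d\le\log N$.

*Step (iii).* If $n<\log^2N$, we use halving instead. While at least two hypotheses remain, find an instance on which two of them disagree, and add the label that is less frequent among the remaining hypotheses. This takes time $O(N+n\log N)=O(Nn)$ and uses at most $u=\log N$ examples.

By (2.1), $N\le(n+1)^d$. Hence $u\le d\log(u^2+1)\le6d\sqrt u$, and so $u\le36d^2\le K(d)$. ∎

**Remark.** The bound (3.4) is at most $O(N\log^2N)+nN^{o(1)}$. When $n=N$, for example, the algorithm reads only $N^{1+o(1)}$ of the $N^2$ entries of its input.

### 3.2 Complexity Results: Extension to All Targets

**Theorem 6.** *A teaching plan of order $K(d)$ can be computed deterministically in time $O(Nn+dN^2\log N)$. In particular, a non-clashing teaching map with sets of size at most $K(d)$ can be computed in this time.*

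*Proof.* Let $\mathcal H_1=\mathcal H$. For $i=1,\dots,N$, run $\textsf{Search}(\mathcal H_i,4\lfloor\log N\rfloor+1)$ with the deterministic rule. It returns a teaching set $T(h_i)$ of size at most $K(d)$ for some $h_i$ in $\mathcal H_i$. Put
$$\sigma(h_i)=-i,\qquad \mathcal H_{i+1}=\mathcal H_i\setminus\{h_i\}.$$
Then $\{h:\sigma(h)\le\sigma(h_i)\}=\mathcal H_i$, so $(\sigma,T)$ is a teaching plan.

To obtain the running time, we preprocess the matrix once. Sort the rows lexicographically by radix sort, and record the first column in which each pair of consecutive rows differs. This takes time $O(Nn)$. The first column in which any two rows differ is the minimum of the values recorded between them. A table of minima over all intervals whose length is a power of two can be built in time $O(N\log N)$, and it answers each such query in constant time.

Calls at level zero now take constant time. The proof of Lemma 5(ii) applies unchanged to a run on a subclass of $\mathcal H$. Hence each of the $N$ runs costs $O(dN\log N)$. ∎

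By the lower bounds cited in Section 1, the sizes in Theorems 1 and 6 are optimal as functions of $d$, up to a constant factor.

## 4 Teaching Implicitly Given Classes

Many classes are too large to be listed. We now assume access to $\mathcal H$ only through the following oracle, which gives no way to count or sample hypotheses.

**Definition 4 (Version space oracle).** Given a sample $S$, the oracle reports whether $\mathcal H(S)$ has no member, one member, or more than one. If it has one member, the oracle returns it. If it has more, the oracle returns an arbitrary instance on which two members disagree.

**Theorem 7.** *There is a randomized algorithm that, given a version space oracle and an integer $s\ge\log N$, outputs a hypothesis and a teaching set for it of size at most $K(d)$. Its output is always correct, and its expected number of queries is at most*
$$\min\big\{2^{O(\sqrt s)},\ (2s)^{O(d)}\big\}.$$

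*Proof.* Run $\textsf{Search}(\mathcal H,L)$ with the random rule and $L=4\lceil\sqrt s\rceil+1$. Every class $V$ in the recursion has the form $\mathcal H(S)$, where $S$ is the union of the samples $Y$ held by the enclosing calls. We represent $V$ by $S$.

A call at level zero takes one query. In an iteration at level $\ell\ge1$, we go through the $2^\ell$ patterns $p$ on $Z$. We have $p\in U|_Z$ exactly when $\mathcal H(S\cup Y\cup p)\neq\emptyset$. The pattern $p$ retains $(w,b)\in Y$ exactly when $\mathcal H(S\cup p\cup\{(w,1-b)\})\ne\emptyset$. So the iteration takes at most $2^\ell(k_\ell+1)$ queries, apart from its recursive call.

Let $m=\min\{L,4d+1\}$. By Lemma 4, no queries are made above level $m$. Iterations at level $\ell$ correspond to calls at level $\ell-1$. By Lemma 5(ii), the expected number of queries is at most
$$(m+1)\,2^m(k_m+1)\,B .$$
By Lemma 5(i), this satisfies both of the claimed bounds.

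If the run returns a teaching set, its size is at most $K_m\le K(d)$. Otherwise Lemma 4 gives $L<4d+1$, and hence $s<d^2$.

In this second case we use random descent. Start from the empty sample. Repeatedly add the instance returned by the oracle with a uniformly random label, and stop when one hypothesis remains. The version space never becomes empty, and each step halves its size in expectation. By Markov's inequality, the probability that at least two hypotheses remain after $s$ steps is at most $N2^{-s}/2\le1/2$. If this happens, we start again. This yields a teaching set of size at most $s<d^2$ after $O(s)$ further queries in expectation. ∎

**Remark.** Suppose that hypotheses have $s$-bit descriptions, and that a given circuit computes the label from a description and an instance. The version space oracle can then be simulated in polynomial time with an NP oracle, by prefix search. With an NP oracle, Theorem 7 gives expected time $2^{O(\sqrt s)}$ times a polynomial in the circuit size. For each fixed $d$, it gives expected polynomial time.

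## 5 The Number of Preference Levels

The plan in Theorem 6 gives every hypothesis its own preference value. We now ask how many values are needed. Define the *depth* of a plan $(\sigma,T)$ to be the number of distinct values of $\sigma$.

**Theorem 8.** *Every finite class has a teaching plan of order $K(d)$ and depth at most*
$$\min\big\{2^{36\sqrt{\log N}},\ 2(2\log N)^{4d+1}\big\}.$$

A *round of $K$-peeling* simultaneously removes from a class all hypotheses that have a teaching set of size at most $K$ in it. The theorem follows from a bound on the number of rounds.

**Lemma 9.** *Fix $0<\alpha\le1$ and $\ell\ge0$. Suppose that no set of $\ell+1$ instances is rich for $V$, and let $M\ge\max\{1,|V|\}$ be a real number. Then $K_\ell$-peeling empties $V$ within $M^\alpha\Gamma_\ell(\alpha)$ rounds.*

*Proof.* We use induction on $\ell$. If $\ell=0$, then $|V|\le1$ and one round suffices.

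Let $\ell\ge1$. A *cell* is a set $V(Y)$ with $|Y|\le k_\ell$. Cells and their sizes always refer to the original class $V$. Put $M_j=M/t_\ell^{\,j}$, and let $J$ be the largest integer with $M_J\ge1$.

Divide the peeling into phases $j=J,J-1,\dots,0$, where phase $j$ lasts $\lfloor M_j^\alpha\Gamma_{\ell-1}(\alpha)\rfloor$ rounds. We claim that after phase $j$, every cell of size at most $M_j$ has been removed entirely. We may assume that cells of size at most $M_{j+1}$ have been removed before the phase begins. For the first phase this holds because $M_{J+1}<1$.

Let $U=V(Y)$ be a cell with $|U|\le M_j$, and let $R$ be the set of its members that survive at the start of phase $j$. Suppose that some set $Z$ of $\ell$ instances is rich for $R$. No set of $\ell+1$ instances is rich for $V$, so Lemma 3 gives at least $t_\ell$ cheap patterns $p\in R|_Z$. By (3.2), the sets $V(Y\oplus p)=U(p)$ are disjoint cells inside $U$, and each contains a survivor. One of them has size at most $M_j/t_\ell=M_{j+1}$, which is a contradiction.

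Hence no set of $\ell$ instances is rich for $R$. By the induction hypothesis, $K_{\ell-1}$-peeling applied to $R$ alone empties it within the length of the phase. Let $R_i$ be what remains of $R$ after $i$ rounds of that process.

After $i$ rounds of phase $j$, the survivors in $U$ are contained in $R_i$. This holds for $i=0$. Assume that it holds for $i$, and consider a survivor $h\in R_i\setminus R_{i+1}$. It has a teaching set $S$ in $R_i$ of size at most $K_{\ell-1}$. The sample $Y$ excludes every survivor outside $U$, and $S$ excludes every other survivor inside $U$. Since $|Y\cup S|\le K_\ell$, the next round removes $h$. So the containment holds for $i+1$, and the claim follows.

The class $V=V(\emptyset)$ is a cell of size at most $M_0$, so it is empty after phase $0$. The total number of rounds is at most
$$\sum_{j\ge0}M^\alpha t_\ell^{-j\alpha}\,\Gamma_{\ell-1}(\alpha)=M^\alpha\Gamma_\ell(\alpha).\qquad∎$$

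*Proof of Theorem 8.* By Lemma 2, we may apply Lemma 9 with $V=\mathcal H$, $\ell=4d+1$ and $M=N$, for every $\alpha$. So $K(d)$-peeling empties $\mathcal H$ within $B$ rounds.

If $h$ is removed in round $i$, set $\sigma(h)=-i$, and let $T(h)$ be a teaching set that witnesses its removal. The hypotheses present at the start of round $i$ are exactly those with $\sigma$-value at most $-i$. Thus $(\sigma,T)$ is a teaching plan of order $K(d)$ and depth at most $B$. Lemma 5(i) completes the proof. ∎

Some dependence on $N$ is unavoidable, even when $d=1$.

**Lemma 10.** *For all integers $k,r\ge1$, there is a class of VC dimension one, with at most $(k+1)^{r+1}$ hypotheses, in which every teaching plan of order $k$ has depth at least $r+1$.*

*Proof.* Take the complete $(k+1)$-ary tree of height $r$. The instances are the nodes other than the root. For each node $v$, let $h_v$ be the indicator of the path from the root to $v$.

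Two incomparable nodes are never both labeled $1$. A node is never labeled $1$ while one of its ancestors is labeled $0$. So the VC dimension is one.

For each child $u$ of an internal node $v$, the hypotheses $h_u$ and $h_v$ differ only on the instance $u$. A sample of at most $k$ examples consistent with $h_v$ cannot exclude all $k+1$ children. Hence some child $u$ has $\sigma(h_u)>\sigma(h_v)$. Following such children from the root gives $r+1$ distinct values. ∎

**Remark on parallel complexity.** For fixed $d$, a round of $K(d)$-peeling can test all $n^{O(d^2)}$ candidate sets of instances in parallel. It is therefore computed by a circuit of constant depth, polynomial size and unbounded fan-in. By Theorem 8, polylogarithmically many rounds suffice. For each fixed $d$, a plan of order $K(d)$ can thus be constructed in NC.

## 6 Conclusion and Future Work

We showed that the quadratic bound for cooperative teaching can be met efficiently. One teaching set of this size can be found in linear time, and a complete teaching plan in polynomial time. The same exchange step gives a subexponential oracle algorithm and a preference function with few values. These guarantees are worst-case bounds in terms of $d$. They do not approximate the optimum of an individual class.

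Three questions remain open. First, the time in Theorem 6 is quadratic in $N$, and we do not know whether a complete plan can be built in nearly linear time. Second, we do not know whether the number of queries in Theorem 7 can be made polynomial in both $s$ and $d$. Third, for fixed $d$, the worst-case depth of plans of order $K(d)$ lies between $\Omega(\log N)$ and $(\log N)^{O(d)}$, and its exact order is unknown.
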